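\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\dsc}{\mathrm{dsc}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}

\title{Approximating equilibria of soluble two-player zero-sum\\ influence diagrams without junction trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An influence diagram is soluble when its decision maker forgets nothing that matters to later decisions.
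An optimal policy is then given by a linear program on the achievable moments, whose size is exponential in the width of a junction tree.
We study two-player zero-sum games on a diagram that is soluble for each player, a condition also known as sufficient recall.
For total rewards in $[0,1]$, we give a randomized algorithm that computes an $\eps$-equilibrium in time polynomial in $1/\eps$ and in the sizes of the diagram and of the policies, whatever the treewidth.
The algorithm is given neither the graph nor its parameters.
It needs only a simulator and the players' information states and actions, with the states listed in an order that every play respects.
It applies to every two-player zero-sum game with such an order in which each player's set of achievable moments is convex against every policy of the opponent.
This includes the finite-horizon games in which each player faces a Markov decision process.
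The analysis rests on a factorization of the gradient of the expected payoff, which shows that these games split into hidden subgames.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider sequential decision problems in which two opponents have private information and limited memory, and in which the probabilistic model is too large for exact inference.
We first describe these problems as influence diagrams, and then recall two special cases that are known to be solvable by simulation.

\subsection{The framework of two-player influence diagrams}
\label{sub:framework}

Let $G=(V,E)$ be an acyclic digraph whose vertices are partitioned into \emph{chance}, \emph{decision} and \emph{utility} vertices, the last having no children.
Each vertex $v$ carries a variable $X_v$ with values in a finite set $\mathcal X_v$.
We write $\pa(v)$ for the parents of $v$, $\dsc(v)$ for its strict descendants, and $\fa(v)=\pa(v)\cup\{v\}$.
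We assume that every chance or decision vertex has a utility descendant, since the others can be deleted.

A \emph{parametrization} gives the distribution of $X_v$ given $X_{\pa(v)}$ at each chance or utility vertex, and a reward $r_v(X_v)$ at each utility vertex.
We normalize the rewards so that their sum lies in $[0,1]$.
Each decision vertex belongs to player~1 or to player~2.
A \emph{policy} of a player gives a distribution of $X_v$ given $X_{\pa(v)}$ at each of his decision vertices.
Player~1 maximizes the expected total reward, and player~2 minimizes it.
A pair of policies is an \emph{$\eps$-equilibrium} if neither player can gain more than $\eps$ by changing his own.

Add a new parent $\vartheta_u$ to each decision vertex $u$.
The vertex $u$ is \emph{s-reachable} from another decision vertex $v$ if $\vartheta_u$ is not d-separated from $\dsc(v)$ given $\fa(v)$.
The diagram is \emph{soluble for a player} if this relation has no cycle on his decision vertices.
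This means that it is soluble in the sense of \citet{LN01} once the opponent's decisions are regarded as chance vertices.
\citet{MK08} then say that the player has \emph{sufficient recall}.

\begin{ex}
\label{ex:firms}
Two firms compete over several seasons, each of which opens in a public market state.
During the season, each firm steers a private Markov chain for a number of steps, looking only at the market state and at its own current state.
A Bayesian network with fresh hidden variables then maps the market state and the two final private states to a reward and to the next market state.
This diagram is soluble for both players.
Neither firm sees the whole state or remembers its past, and the treewidth is at least that of the network.
\end{ex}

\begin{ex}
\label{ex:credal}
Suppose that some conditional distributions of a one-player diagram are only known to lie in polytopes with given vertices.
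Give each such chance vertex $v$ a new parent, at which an adversary observes $X_{\pa(v)}$ and selects a vertex of the polytope.
Maximizing the worst-case expected reward is then a zero-sum game.
Our results apply when the resulting diagram is soluble for both players.
\end{ex}

\subsection{Solving Markov games and games with perfect recall}
\label{sub:classical}

In a Markov game, both players observe the current state.
The game restarts at every state, and backward induction reduces it to matrix games \citep{Sha53}.
In a game with perfect recall, the probability of reaching an information state is the product of a function of one policy and a function of the other.
The payoff is then bilinear in suitable coordinates \citep{KM92,vS96}.
One can minimize regret separately at each information state and average the resulting policies \citep{ZJBP07}.

Neither method applies directly under sufficient recall.
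Private information prevents a restart at every state.
Forgetting destroys the product form of the probabilities, so that the weights needed to add up local regrets, or to average policies, depend on what the opponent does.

\subsection{Literature}
\label{sub:literature}

Our starting point is the work of \citet{PCLOS}.
They characterize soluble one-player diagrams by the convexity of the set of achievable moments, and solve them by a linear program on a rooted junction tree.
They point out that this program and the single policy update of \citet{LN01} are both limited by the cost of inference.

Multi-agent influence diagrams are due to \citet{KM03}, who decompose them along the s-reachability relation and solve each part as a game tree.
Equilibria exist under sufficient recall \citep{HFECAW23}.
\citet{Fox23} study the complexity of these diagrams and obtain polynomial-time results for bounded treewidth.
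\citet{TST24} introduce a non-graphical analogue of sufficient recall, called \emph{mutually sufficient information}.
They prove that equilibria exist, and leave their efficient computation open.

Polynomial-time learning algorithms are known for zero-sum Markov games \citep{BT02,BJ20} and for zero-sum games with perfect recall \citep{KMMV21,BJMY22}.
Regret minimization extends to games with imperfect recall in which the merged information sets are isomorphic or nearly so \citep{LGBZB12,KS16}.
Gradient methods for Markov games use the hidden convexity of each player's problem, but their bounds depend on a distribution mismatch coefficient or on the smallest initial probability of a state \citep{DFG20,KVGP25}.
For partially observable games under observability assumptions, \citet{LSJ22} bound the number of samples but not the running time, and \citet{LZ23} obtain quasi-polynomial time when the players share information.
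We know of no published polynomial-time algorithm for zero-sum games with sufficient recall that works from simulation alone, or on diagrams of unbounded treewidth.

We borrow several ideas.
Local regret minimization and averaging weighted by the probabilities of reaching a state come from \citet{ZJBP07}.
Our best response routine combines the policy search of \citet{BKNS03} with the exploration schemes of \citet{KS02} and \citet{MHKL20}.
Alternating a backward pass with a search for better exploration policies is done for Markov games by \citet{DGZ23}.
The digraph used in Appendix~\ref{app:factorization} is an algebraic counterpart of the relevance graph of \citet{KM03}.

\subsection{Contributions}
\label{sub:contributions}

Our results concern two-player zero-sum games with payoff in $[0,1]$, whose $n$ information states are given in an order that every play respects.
We write $N$ for the total number of state-action pairs.
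Such a game is \emph{soluble} if each player's set of achievable moments is convex against every policy of the opponent.

\begin{itemize}
\item We give a randomized polynomial-time algorithm that computes an $\eps$-equilibrium of any soluble game from $\widetilde O(n^{10}N/\eps^4)$ simulated plays (Theorem~\ref{theo:main}).
It controls both players, always simulates from the start of the game, and returns one ordinary policy for each player.
The bound depends neither on the hidden variables nor on the probabilities of reaching the states.

\item We deduce a fully polynomial randomized approximation scheme, with additive error, for diagrams of arbitrary treewidth that are soluble for both players (Corollary~\ref{coro:diagrams}).
The size of the policies is counted as part of the input.
The theorem also answers the question of \citet{TST24} for approximate equilibria of two-player zero-sum games.

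\item We prove that each information state of a soluble game has a \emph{root}, which marks the start of a hidden subgame within which the product form of perfect recall holds (Theorem~\ref{theo:factorization}).
The algorithm does not know the roots.
It guesses them, and revises a guess only when repeated failures prove it wrong.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:tools} presents the model and some standard tools.
Section~\ref{sec:soluble} defines soluble games and states the factorization theorem.
Section~\ref{sec:br} explains how to compute best responses, and Section~\ref{sec:algo} gives the main algorithm and its analysis.
The results of Section~\ref{sec:soluble} are proved in the appendices.

\section{Tools for simulated games}
\label{sec:tools}

\subsection{Games and notation}
\label{sub:games}

Let $[k]=\{1,\ldots,k\}$.
A \emph{game} has information states $1,\ldots,n$, which we simply call \emph{states}.
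State $i$ has an owner $o(i)\in\{1,2\}$ and a finite action set $A_i$ with $|A_i|\ge2$.
We set $N=\sum_i|A_i|$ and
\[
\past(i)=\{j<i\colon o(j)=o(i)\}.
\]
A \emph{play} visits some of the states in increasing order, receives an action at each of them, and ends with a payoff in $[0,1]$.
The next state visited and the final payoff are arbitrary functions of a hidden random seed and of the actions received so far.

A \emph{profile} $\delta$ gives a distribution $\delta_i$ on $A_i$ for each state $i$.
Actions are drawn from these distributions, independently of each other and of the seed.
We denote by $U(\delta)$ the expected payoff and by $P_i(\delta)$ the probability of visiting $i$.
The latter depends only on $\delta_1,\ldots,\delta_{i-1}$.
Player $p$ maximizes $U_p$, where $U_1=U$ and $U_2=1-U$.

A \emph{deviation} of player $p$ from a profile $\sigma$ is a profile that agrees with $\sigma$ on the states of the opponent.
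Thus $\sigma$ is an $\eps$-equilibrium if $U_p(\tau)\le U_p(\sigma)+\eps$ for each player $p$ and each deviation $\tau$ of $p$.
For a set $J$ of states, $\delta[\tau_J]$ is the profile equal to $\tau$ on $J$ and to $\delta$ elsewhere.
Similarly, $\delta[i\to a]$ is the profile $\delta$ modified to play action $a$ at $i$.

If $\delta$ and $\delta'$ agree outside $J$, their plays can be coupled so that they coincide until the first visit to $J$.
Hence
\begin{equation}
\label{eq:coupling}
|g(\delta)-g(\delta')|\le\sum_{j\in J}P_j(\delta)
\qquad\text{for all }g\in\{U,P_1,\ldots,P_n\}.
\end{equation}

A parametrized diagram defines a game.
Its states are the pairs $(v,x_{\pa(v)})$, where $v$ is a decision vertex with $|\mathcal X_v|\ge 2$, listed along a topological order of $G$.
The number $N$ is the size of the corresponding policy tables.
A play is simulated by drawing the variables in topological order.

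\subsection{Multi-affine polynomials}
\label{sub:poly}

We drop one coordinate of each $\delta_i$, and call the remaining ones the \emph{variables of $i$}.
The functions $U$ and $P_i$ are then \emph{multi-affine} polynomials: they have degree at most one in the variables of each state.
A polynomial \emph{involves} a state if it depends on one of its variables.
For a multi-affine $g$, let $\nabla_i g$ be its gradient in the variables of $i$.
This vector does not involve $i$, and
\[
g(\delta[\tau_{\{i\}}])-g(\delta)=\langle\nabla_i g(\delta),\tau_i-\delta_i\rangle,
\]
where the inner product runs over the variables of $i$.
A state $i$ is \emph{active} if $\nabla_iU$ is not identically zero.

We call a polynomial \emph{positive} if it is positive at every profile with full support.
Let $\delta^\circ$ be the uniform profile, and let $m=\lceil\sum_i\log_2|A_i|\rceil$.
A multi-affine polynomial attains its maximum at a deterministic profile, and its value at $\delta^\circ$ is its average over these profiles.
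Therefore
\begin{equation}
\label{eq:range}
0\le g(\delta)\le 2^m g(\delta^\circ)
\qquad\text{for every positive multi-affine $g$ and every profile $\delta$.}
\end{equation}

\subsection{Estimates and multiplicative weights}
\label{sub:estimates}

A \emph{simulator} takes a profile, draws a play, and returns the visited states and the payoff.
An \emph{estimate with accuracy $\xi$} of $U_p(\delta)$ or $P_i(\delta)$ is a number in $[0,1]$ within $\xi$ of that quantity.
We mark estimates with a tilde.
By Hoeffding's inequality, $O(\xi^{-2}\log(2/\gamma))$ plays give an estimate with accuracy $\xi$, with probability at least $1-\gamma$.
Until the last step of the proof of Theorem~\ref{theo:main}, we assume that all estimates have the required accuracy.
Their errors may otherwise be arbitrary.

A \emph{learner} at state $i$ proposes, for $t=1,\ldots,T$, a distribution $z^t$ on $A_i$, and then receives a gain vector $u^t\in[0,1]^{A_i}$.
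Given $\xi\in(0,1)$, we use the rule $z^t(a)\propto\prod_{s<t}(1+\xi u^s(a)/2)$.
For $T=\lceil4\xi^{-2}\ln N\rceil$ and any sequence of gains, it guarantees \citep{AHK12}
\begin{equation}
\label{eq:mw}
\avg\langle u^t,z-z^t\rangle\le\xi\qquad\text{for every distribution $z$ on $A_i$.}
\end{equation}

\section{Soluble games}
\label{sec:soluble}

\subsection{Definition and main properties}
\label{sub:def}

The ratio $\nabla_ig/P_i$ measures the effect on $g$ of the action at $i$, given that $i$ is visited.
We require that this effect does not depend on the policy that the owner of $i$ followed earlier.

\begin{de}
\label{def:soluble}
A game is \emph{soluble} if, for every state $i$, every $g\in\{U\}\cup\{P_j\colon o(j)=o(i)\}$, and all profiles $\delta$ and $\delta'$ that agree outside $\past(i)$,
\begin{equation}
\label{eq:soluble}
P_i(\delta')\,\nabla_ig(\delta)=P_i(\delta)\,\nabla_ig(\delta').
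\end{equation}
\end{de}

This is the convexity condition of the introduction.
For a player $p$ and a profile $\sigma$, define the set of \emph{achievable moments}
\[
\mathcal S_p(\sigma)=\Big\{\Big(U(\tau),\big(P_i(\tau)\tau_i(a)\big)_{o(i)=p,\,a\in A_i}\Big)\colon\tau\text{ is a deviation of $p$ from $\sigma$}\Big\}.
\]

\begin{prop}
\label{prop:convex}
A game is soluble if and only if $\mathcal S_p(\sigma)$ is convex for all $p$ and $\sigma$.
\end{prop}

\begin{prop}
\label{prop:diagram}
If a diagram is soluble for both players, then each of its parametrizations defines a soluble game.
\end{prop}

Both propositions are variants of the one-player results of \citet{PCLOS}, and are proved in Appendix~\ref{app:soluble}.

\begin{rem}
\label{rem:mdp}
Suppose that, against each policy of the opponent, a player faces a finite-horizon Markov decision process on his own states.
Then $\nabla_ig/P_i$ is a vector of differences of action values, which depend only on his later decisions, and \eqref{eq:soluble} holds at his states.
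The soluble games therefore include finite-horizon Markov games, games with perfect recall whose information sets can be ordered as in Section~\ref{sub:games}, and two-player zero-sum games played with mutually sufficient information \citep[Definition~4]{TST24}.
\end{rem}

\subsection{Roots}
\label{sub:roots}

Solubility constrains each player separately.
The next theorem shows that, with two players, it also constrains how their policies interact.

\begin{theo}
\label{theo:factorization}
For every soluble game, there is a map $\rho\colon[n]\to[n]$ with $\rho(i)\le i$ for all $i$ that has the following property.
Let $i$ be an active state, and let $O=\{j\in\past(i)\colon j\ge\rho(i)\}$.
Then
\[
\nabla_iU=Z_i\,C_i\qquad\text{and}\qquad P_i=e_i\,f_i,
\]
where $Z_i$, $e_i$ and $f_i$ are positive multi-affine polynomials, $C_i$ is a vector of polynomials, and
\begin{itemize}
\item[(i)] $Z_i$ involves only states of $[\rho(i)-1]\cup O$, and $C_i$ involves none of them;
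\item[(ii)] $f_i$ involves only states of $O$, and $e_i$ involves none of them;
\item[(iii)] $C_i$ and $f_i$ involve only states $j$ with $\rho(j)\ge\rho(i)$.
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:factorization}.
We call $\rho(i)$ the \emph{root} of $i$.
By (iii), states with a smaller root affect the incentives at $i$ only through a nonnegative factor, as earlier stages do in a Markov game.
By (i) and (ii), from the root onward, the owner's past enters through factors that are free of the opponent's policy, as under perfect recall.

\section{Best responses by simulation}
\label{sec:br}

We first treat one player against a fixed opponent.
The method is a single policy update in which each state is reached by its own exploration policy.
It is standard for Markov decision processes \citep{BKNS03,MHKL20}, and we check that it needs only~\eqref{eq:soluble}.

\begin{lem}
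\label{lem:br}
Let $\sigma$ be a profile of a soluble game, $p$ a player, and $\eta\in(0,1)$.
From $O(nN)$ estimates with accuracy $\eta^2/(50n^3)$, one can compute in polynomial time a deviation of $p$ from $\sigma$ that maximizes $U_p$ up to $\eta$.
\end{lem}

\begin{proof}
All the profiles in this proof are deviations of $p$ from $\sigma$.
Let $b=\eta/(5n)$, so that the accuracy is $\zeta=b^2/(2n)$.

Suppose that we have a set $K$ of states of $p$ and, for each $i\in K$, a profile $\nu^i$ with $P_i(\nu^i)\ge b$.
Say that a profile is \emph{supported by $K$} if it is uniform at the other states of $p$.
Let $g$ be $U_p$, or $P_j$ for a state $j$ of $p$.
Start from the profile $\tau$ that is uniform at all the states of $p$.
For $i\in K$ in decreasing order, let $\tau_i$ play an action $a$ that maximizes $\widetilde g(\tau[\nu^i_{\past(i)}][i\to a])$.
For any $\tau'$ supported by $K$, switching from $\tau$ to $\tau'$ one state at a time and using~\eqref{eq:soluble} gives
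\begin{align*}
g(\tau')-g(\tau)
&=\sum_{i\in K}\big\langle\nabla_ig(\tau[\tau'_{\past(i)}]),\tau'_i-\tau_i\big\rangle\\
&=\sum_{i\in K}\frac{P_i(\tau')}{P_i(\nu^i)}\big\langle\nabla_ig(\tau[\nu^i_{\past(i)}]),\tau'_i-\tau_i\big\rangle
\le\frac{2n\zeta}{b}=b.
\end{align*}
With at most $N$ estimates, we can thus maximize $g$ up to $b$ over the profiles supported by $K$.

We build $K$ from the empty set by scanning the states $i$ of $p$ in increasing order.
We apply the procedure to $g=P_i$, call the result $\nu^i$, and add $i$ to $K$ if $\widetilde P_i(\nu^i)\ge2b$.
An added state satisfies $P_i(\nu^i)\ge b$.
If $i$ is not added, then $P_i\le2b+\zeta+b\le4b$ on the profiles supported by $K$.
This remains true as $K$ grows, because $P_i$ involves only earlier states.

Finally, we apply the procedure to $U_p$.
By~\eqref{eq:coupling}, making a deviation uniform at the states of $p$ outside $K$ changes $U_p$ by at most $4nb$.
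The result is therefore optimal up to $4nb+b\le\eta$.
\end{proof}

\section{Equilibria by simulation}
\label{sec:algo}

We can now state the main result.

\begin{theo}
\label{theo:main}
There is a randomized algorithm that receives $\eps,\gamma\in(0,1)$, the ordered states of a soluble game with their owners and action sets, and a simulator of the game, and that returns an $\eps$-equilibrium with probability at least $1-\gamma$.
It uses
\[
O\Big(\frac{n^{10}N}{\eps^4}\log^3\frac{N}{\eps\gamma}\Big)
\]
plays. Apart from the simulator, it runs in time polynomial in $N$, $1/\eps$ and $\log(1/\gamma)$.
\end{theo}

Since $\eps$-equilibria exist for every $\eps>0$, a soluble game has a value, and the payoff of an $\eps$-equilibrium is within $\eps$ of it.
Proposition~\ref{prop:diagram} then gives the following corollary.

\begin{coro}
\label{coro:diagrams}
Consider a two-player zero-sum diagram that is soluble for both players, with rational parameters and total reward in $[0,1]$.
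With probability at least $1-\gamma$, one can compute an $\eps$-equilibrium, and the value up to $\eps$, in time polynomial in the size of the parametrized diagram, the size $N$ of the policies, $1/\eps$ and $\log(1/\gamma)$.
No bound on the treewidth is needed.
\end{coro}

\subsection{The algorithm}
\label{sub:algo}

Let $\xi=\eps/(80n)$ and $T=\lceil4\xi^{-2}\ln N\rceil$.
Outside the calls to Lemma~\ref{lem:br}, all estimates have accuracy $\xi$.

For each state $i$, the algorithm maintains a \emph{guess} $\hat\rho(i)\le i$ of its root, and two \emph{reference profiles} $\pi^i$ and $\kappa^i$.
The references are meant to make the unknown factors $Z_i$ and $e_i$ large, so that $C_i$ and $f_i$ can be measured.
The guesses define the sets
\[
S_r=\{i\colon\hat\rho(i)=r\}\qquad\text{and}\qquad L_r=\{i\colon\hat\rho(i)<r\},
\]
and, for $i\in S_r$,
\[
O_i=\{j\in\past(i)\colon j\ge r\},\qquad
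J_i=\past(i)\cap S_r,\qquad
Y_i=\{j\in S_r\colon o(j)\ne o(i)\}.
\]
Since $\hat\rho(j)\le j$ for all $j$, we have $[r-1]\subseteq L_r$ and $J_i=O_i\cap S_r$.

Algorithm~\ref{alg:sweep} treats the sets $S_r$ as if they were subgames.
It solves them from last to first, by regret minimization followed by averaging.

\begin{algorithm}[ht]
\caption{Build a profile from the guesses and the references}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE $\sigma\leftarrow\delta^\circ$
\FOR{$r=n,\ldots,1$}
\STATE Start a new learner at each state of $S_r$
\FOR{$t=1,\ldots,T$}
\STATE Let $z^t_i$ be the proposal of the learner at $i$, for $i\in S_r$, and set $\delta\leftarrow\sigma[z^t_{S_r}]$
\FOR{$i\in S_r$}
\STATE Give the learner at $i$ the gains $\widetilde U_{o(i)}\big(\delta[\pi^i_{[r-1]\cup O_i}][i\to a]\big)$, for $a\in A_i$ \label{step:gain}
\STATE $w^t_i\leftarrow\widetilde P_i\big(\kappa^i[\delta_{O_i}]\big)$ \label{step:weight}
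\ENDFOR
\ENDFOR
\STATE $\sigma_i\leftarrow\sum_tw^t_iz^t_i\big/\sum_tw^t_i$ for each $i\in S_r$ whose weights are not all zero \label{step:average}
\ENDFOR
\STATE \textbf{Return} $\sigma$ and the profiles $z^1,\ldots,z^T$
\end{algorithmic}
\end{algorithm}

The profile $\sigma$ may be far from an equilibrium, because a guess is wrong or a reference is poor.
In that case we use a profitable deviation to find a state that is responsible.
For two profiles $\tau$ and $\delta$, let
\[
d_i(\tau,\delta)=U_{o(i)}\big(\delta[\tau_{J_i\cup\{i\}}]\big)-U_{o(i)}\big(\delta[\tau_{J_i}]\big)
=\big\langle\nabla_iU_{o(i)}(\delta[\tau_{J_i}]),\tau_i-\delta_i\big\rangle.
\]
Given a deviation $\tau$ from $\sigma$, set $\omega^r=\sigma[\tau_{L_r}]$.
For $i\in S_r$, define two candidate references and two numbers by
\begin{equation}
\label{eq:terms}
\begin{aligned}
\pi^i_+&=\omega^r[\tau_{J_i}],&\qquad\alpha_i&=\avg d_i\big(\tau,\omega^r[z^t_{S_r}]\big),\\
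\kappa^i_+&=\omega^r[\tau_{Y_i}],&\qquad\beta_i&=\avg d_i\big(z^t,\kappa^i_+\big).
\end{aligned}
\end{equation}
The number $\alpha_i$ measures the regret at $i$, and $\beta_i$ the loss caused by averaging at $i$.
Each can be estimated up to $2\xi$ from $2T$ estimates of the payoff.
Algorithm~\ref{alg:main} blames the state that has the largest of these numbers, and counts the blames.

\begin{algorithm}[ht]
\caption{Compute an $\eps$-equilibrium}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $\hat\rho(i)\leftarrow i$, $\pi^i\leftarrow\delta^\circ$, $\kappa^i\leftarrow\delta^\circ$ and $c_i\leftarrow0$ for all $i$
\LOOP
\STATE Compute $\sigma$ and $z^1,\ldots,z^T$ with Algorithm~\ref{alg:sweep}
\STATE For $p=1,2$, compute a deviation $\tau^p$ of $p$ from $\sigma$ by Lemma~\ref{lem:br} with $\eta=\eps/4$
\STATE \textbf{Return} $\sigma$ if $\widetilde U_p(\tau^p)-\widetilde U_p(\sigma)\le\eps/2$ for both $p$ \label{step:stop}
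\STATE Let $\tau$ be one of $\tau^1,\tau^2$ that fails this test, and estimate all the $\alpha_i$ and $\beta_i$
\STATE If the largest estimate is that of $\alpha_i$, set $\pi^i\leftarrow\pi^i_+$; if it is that of $\beta_i$, set $\kappa^i\leftarrow\kappa^i_+$ \label{step:blame}
\STATE \emph{Blame} this state $i$, that is, set $c_i\leftarrow c_i+1$
\IF{$c_i>2m$}
\STATE $\hat\rho(i)\leftarrow\hat\rho(i)-1$, $\pi^i\leftarrow\delta^\circ$, $\kappa^i\leftarrow\delta^\circ$, $c_i\leftarrow0$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Decomposition of the gain of a deviation}
\label{sub:decomposition}

The first lemma holds whether or not the guesses are right.

\begin{lem}
\label{lem:identity}
If $\tau$ is a deviation of player $p$ from $\sigma$, then $U_p(\tau)-U_p(\sigma)=\sum_{i=1}^n(\alpha_i+\beta_i)$.
\end{lem}

\begin{proof}
Fix $r$.
For policies $x$ and $y$ of players 1 and 2 on $S_r$, let $W(x,y)$ be the value of $U$ at the profile equal to $(x,y)$ on $S_r$ and to $\omega^r$ elsewhere.
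Let $(x^t,y^t)$, $(\bar x,\bar y)$ and $(x',y')$ be the restrictions to $S_r$ of $z^t$, $\sigma$ and $\tau$.
Let $S_r^1$ and $S_r^2$ be the states of $S_r$ owned by players 1 and 2.
The sum of $d_i$ over either set telescopes, which gives
\begin{align*}
\sum_{i\in S_r^1}\alpha_i&=\avg\big(W(x',y^t)-W(x^t,y^t)\big),&
\sum_{i\in S_r^1}\beta_i&=\avg\big(W(x^t,y')-W(\bar x,y')\big),\\
\sum_{i\in S_r^2}\alpha_i&=\avg\big(W(x^t,y^t)-W(x^t,y')\big),&
\sum_{i\in S_r^2}\beta_i&=\avg\big(W(x',\bar y)-W(x',y^t)\big).
\end{align*}
The four sums add up to $W(x',\bar y)-W(\bar x,y')$.
We have $y'=\bar y$ if $p=1$, and $x'=\bar x$ if $p=2$.
In both cases the total equals $U_p(\omega^{r+1})-U_p(\omega^r)$.
It remains to sum over $r$, using $\omega^1=\sigma$ and $\omega^{n+1}=\tau$.
\end{proof}

The second lemma bounds the terms of a state whose own guess is right.
The other guesses may be too large.

\begin{lem}
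\label{lem:doubling}
Suppose that the game is soluble and that $\hat\rho(j)\ge\rho(j)$ for all $j$.
Let $i$ be an active state with $\hat\rho(i)=\rho(i)$, $Z_i(\pi^i)>0$ and $e_i(\kappa^i)>0$.
Then
\[
\alpha_i\le3\xi\,\frac{Z_i(\pi^i_+)}{Z_i(\pi^i)}
\qquad\text{and}\qquad
\beta_i\le2\xi\,\frac{e_i(\kappa^i_+)}{e_i(\kappa^i)}.
\]
\end{lem}

\begin{proof}
Let $r=\rho(i)$, so that $O_i$ is the set $O$ of Theorem~\ref{theo:factorization}.
Every $j\in L_r$ satisfies $\rho(j)\le\hat\rho(j)<r$.
By (iii), neither $C_i$ nor $f_i$ involves a state of $L_r$.
Let $\delta^t=\sigma[z^t_{S_r}]$, where $\sigma$ is the output of Algorithm~\ref{alg:sweep}.
Outside $L_r$, this profile agrees with $\omega^r[z^t_{S_r}]$ and with the profile $\delta$ used at iteration $(r,t)$.

We start with $\alpha_i$.
By (i), the gradient $\nabla_iU$ equals
\[
Z_i(\pi^i)\,C_i(\delta^t)\ \text{ at the profiles of Step~\ref{step:gain},}
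\qquad
Z_i(\pi^i_+)\,C_i(\delta^t)\ \text{ at }\omega^r[z^t_{S_r}][\tau_{J_i}].
\]
For the second value, note that the only states of $S_r$ that $Z_i$ may involve are those of $J_i$, where $\tau$ has replaced $z^t$.
If $u^t$ denotes the exact gain vector estimated in Step~\ref{step:gain}, we obtain
\[
\alpha_i=\frac{Z_i(\pi^i_+)}{Z_i(\pi^i)}\cdot\avg\langle u^t,\tau_i-z^t_i\rangle.
\]
The ratio is nonnegative.
The average is at most $\xi+2\xi$, by~\eqref{eq:mw} and the accuracy of the estimates.

We turn to $\beta_i$.
Let $\lambda^t=\kappa^i_+[z^t_{J_i}]$.
These profiles agree outside $\past(i)$.
By~\eqref{eq:soluble}, the ratio $\nabla_iU/P_i$ is the same at all the $\lambda^t$ with $P_i(\lambda^t)>0$.
By~\eqref{eq:coupling}, changing the action at $i$ changes $U$ by at most $P_i$.
Hence there is a vector $q\in[0,1]^{A_i}$, independent of $t$, such that
\[
d_i(z^t,\kappa^i_+)=P_i(\lambda^t)\,\langle q,z^t_i-\sigma_i\rangle\qquad\text{for all }t.
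\]
By (ii), we have $P_i(\lambda^t)=e_i(\kappa^i_+)f_i(\delta^t)$.
Therefore
\[
\beta_i\le e_i(\kappa^i_+)\,\|h\|_1,\qquad\text{where }h=\avg f_i(\delta^t)\,(z^t_i-\sigma_i).
\]
Again by (ii), the weight $w^t_i$ of Step~\ref{step:weight} is within $\xi$ of $e_i(\kappa^i)f_i(\delta^t)$.
Step~\ref{step:average} ensures that $\sum_tw^t_i(z^t_i-\sigma_i)=0$, and this also holds if all the weights are zero.
Since $\|z^t_i-\sigma_i\|_1\le2$, we get $e_i(\kappa^i)\|h\|_1\le2\xi$, which gives the second bound.
\end{proof}

\subsection{Correctness and complexity}
\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Suppose first that all the estimates are accurate.
If Algorithm~\ref{alg:main} returns $\sigma$, then no deviation gains more than $\eps/2+2\xi+\eps/4\le\eps$.
It remains to bound the number of iterations.

If the test of Step~\ref{step:stop} fails, then $\tau$ gains at least $\eps/2-2\xi\ge\eps/4$.
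By Lemma~\ref{lem:identity}, one of the $2n$ numbers $\alpha_i$ and $\beta_i$ is at least $\eps/(8n)=10\xi$.
They are estimated up to $2\xi$, so the one selected in Step~\ref{step:blame} is at least $6\xi$.
In particular, the blamed state is active.

We claim that $\hat\rho\ge\rho$ throughout the run.
This holds initially.
Suppose that it has held so far, and let $i$ be an active state with $\hat\rho(i)=\rho(i)$.
When this guess was made, $c_i$ was zero and both references of $i$ were $\delta^\circ$, where $Z_i$ and $e_i$ are positive.
By Lemma~\ref{lem:doubling}, each blame of $i$ since then has at least doubled one of $Z_i(\pi^i)$ and $e_i(\kappa^i)$, and has left the other unchanged.
By~\eqref{eq:range}, each of them can double at most $m$ times.
Hence $c_i\le2m$, and the guess of $i$ is not decreased.
This proves the claim.

Each state thus goes through at most $n$ guesses, and is blamed at most $2m+1$ times for each of them.
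The algorithm stops after at most $n^2(2m+1)+1=O(n^3\log N)$ iterations.
An iteration uses $O(NT)$ estimates with accuracy $\xi$, and $O(nN)$ estimates with accuracy $\eps^2/(800n^3)$.

We now obtain each estimate from fresh plays, and abort the run if it exceeds this number of iterations or if a guess reaches zero.
The total number of estimates is polynomial in $N/\eps$.
By a union bound, they are all accurate with probability at least $1-\gamma$ if an estimate with accuracy $\zeta$ uses $O(\zeta^{-2}\Lambda)$ plays, where $\Lambda=\log(N/(\eps\gamma))$.
An iteration then uses
\[
O\big(n^4N\eps^{-4}\Lambda\log N+n^7N\eps^{-4}\Lambda\big)
\]
plays, which gives the stated bound.
Finally, the estimates can be rounded to $O(\log(N/\eps))$ bits.
The profiles $z^t$ and $\sigma$ are computed from the estimates of the current iteration alone, and the references only copy coordinates of other profiles.
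All the numbers handled therefore have polynomial length.
\end{proof}

\begin{rem}
Solubility cannot be dropped from Theorem~\ref{theo:main}.
Let one player own $n$ binary states that are always visited, and let the payoff be $1$ if his actions spell a hidden word and $0$ otherwise.
A $1/3$-equilibrium reveals the word.
If the word is uniformly random, an algorithm that uses $k$ plays finds it with probability at most $(k+1)2^{-n}$.
\end{rem}

\begin{rem}
A diagram without decisions can encode a Boolean circuit with uniformly random inputs, and its value is then the acceptance probability of the circuit.
Computing the value in Corollary~\ref{coro:diagrams} in time polynomial in $\log(1/\eps)$ would therefore count satisfying assignments.
Removing the randomness would derandomize promise-$\mathsf{BPP}$.
\end{rem}

\section*{Conclusion}

The convexity of the achievable moments was known to turn a one-player influence diagram into a linear program on a junction tree.
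We have shown that, when it holds for each of two opponents, an approximate equilibrium can be found in randomized polynomial time from simulated plays alone.
For additive approximation, the cost of solving such a diagram is thus governed by the size of the policies and not by the treewidth.

The exponent of $n$ in our bound is large, and specialized algorithms are much faster on Markov games and on games with perfect recall.
We leave open the optimal number of plays, and the case of information states that admit no order common to all plays.

\appendix

\section{Proof of Theorem~\ref{theo:factorization}}
\label{app:factorization}

Throughout this appendix, the game is soluble.
We use unique factorization of real polynomials, and identify irreducible factors that differ by a constant.
For a polynomial or a vector of polynomials $F$, let $\st(F)$ be the set of states that it involves.
Degrees in the variables of a state add up under multiplication.
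Hence, if a nonzero multi-affine polynomial is written as a product, its factors are multi-affine and involve disjoint sets of states.

Let $i$ be an active state.
By~\eqref{eq:coupling}, $P_i$ is not identically zero.
Being nonnegative and multi-affine, it is positive.
Its irreducible factors do not vanish on the connected set of profiles with full support, so they can be taken positive.

Let $R_i$ be the product of the positive irreducible polynomials that involve only states of $[i-1]$ and divide every entry of $\nabla_iU$.
Write
\[
\nabla_iU=R_i\,G_i,\qquad B_i=\st(R_i),\qquad K_i=\st(G_i).
\]
The sets $B_i$ and $K_i$ are disjoint, they consist of active states other than $i$, and $B_i\subseteq[i-1]$.
For distinct active states $i$ and $j$,
\begin{equation}
\label{eq:symmetry}
j\in B_i\cup K_i\iff\nabla_j\nabla_iU\ne0\iff i\in B_j\cup K_j.
\end{equation}

\begin{lem}
\label{lem:own}
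Let $i$ be active, and let $P'_i$ be the product of the irreducible factors of $P_i$ that involve a state of $\past(i)$.
Then $P'_i$ divides $R_i$, and neither $R_i/P'_i$ nor $G_i$ involves a state of $\past(i)$.
\end{lem}

\begin{proof}
Let a bar denote the substitution of uniform distributions at the states of $\past(i)$.
The factor $P_i/P'_i$ is not affected by this substitution.
After cancelling it, \eqref{eq:soluble} gives the polynomial identity
\[
\overline{P'_i}\;\nabla_iU=P'_i\;\overline{\nabla_iU}.
\]
The polynomial $\overline{P'_i}$ is nonzero and involves no state of $\past(i)$, so it is coprime with $P'_i$.
Hence $\nabla_iU=P'_i\,Q$ for a vector of polynomials $Q$, and $P'_i$ divides $R_i$ by the definition of $R_i$.
As $\overline{P'_i}\,Q=\overline{\nabla_iU}$, the nonzero vector $Q=(R_i/P'_i)\,G_i$ involves no state of $\past(i)$.
\end{proof}

\begin{lem}
\label{lem:persistence}
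Let $i$ be active, let $j\in K_i$, let $F$ be an irreducible factor of $R_i$, and let $c\in\st(F)$.
\begin{enumerate}
\item We have $c\in B_j\cup K_j$.
\item If $c\in B_j$, then $\st(F)\subseteq\st(F')$ for an irreducible factor $F'$ of $R_j$.
\item If $o(c)=o(j)$, then $c\in B_j$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $c\ne j$, because $B_i$ and $K_i$ are disjoint.
For a variable $s$ of $i$, let $G_{i,s}$ be the corresponding entry of $G_i$.
Since $j\in K_i$, there are a variable $s$ of $i$ and a variable $t$ of $j$ such that
\[
M=\partial_s\partial_tU=R_i\,\partial_tG_{i,s}\ne0.
\]
As $F$ divides $M$, the state $c$ is involved in $M$, and hence in $\partial_tU$.
This is the first statement.

Suppose that $c\in B_j$, and let $F'$ be the irreducible factor of $R_j$ that involves $c$.
Write $\partial_tU=F'H$, where $F'$ and $H$ involve disjoint sets of states.
Then $M$ equals $(\partial_sF')H$ or $F'(\partial_sH)$.
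In both cases, $M$ is the product of a polynomial in the states of $\st(F')$ and a nonzero polynomial in the other states.
The irreducible $F$ involves $c$, so it does not divide the second one.
It therefore divides the first one, which proves the second statement.

Suppose now that $o(c)=o(j)$.
If $c<j$, then $c\notin K_j$ by Lemma~\ref{lem:own}, and the first statement gives $c\in B_j$.
It remains to exclude $j<c$.
In that case, the first statement, \eqref{eq:symmetry} and Lemma~\ref{lem:own} give $j\in B_c$.
Let $F''$ be the irreducible factor of $R_c$ that involves $j$.
It is positive and involves only states smaller than $c$, where $c<i$.
Choose a variable $u$ of $c$ with $\partial_uR_i\ne0$.
Since $F''$ divides $\partial_uU$ and does not involve $i$, it divides
\[
\partial_{s'}\partial_uU=(\partial_uR_i)\,G_{i,s'}\qquad\text{for every variable $s'$ of $i$.}
\]
It does not divide $\partial_uR_i$, which does not involve $j$.
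Hence it divides every entry of $G_i$, and thus of $\nabla_iU$.
By definition, $F''$ is then a factor of $R_i$.
This gives $j\in B_i$, which contradicts $j\in K_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:factorization}]
Consider the digraph on the active states that has an arc $i\to j$ whenever $j\in K_i$.
Let $\Reach(i)$ be the set of states reachable from $i$, including $i$.
Set $\rho(i)=\min\Reach(i)$ if $i$ is active, and $\rho(i)=i$ otherwise.
Then $\rho(i)\le i$, and
\begin{equation}
\label{eq:monotone}
j\in\Reach(i)\implies j\ge\rho(j)\ge\rho(i).
\end{equation}

Fix an active state $i$.
Let $F$ be an irreducible factor of $R_i$ that involves states of both players, or that involves a state outside $\Reach(i)$.
We claim that, for every $j\in\Reach(i)$, some irreducible factor $F_j$ of $R_j$ satisfies $\st(F)\subseteq\st(F_j)$.
We start from $F_i=F$, and show that the claim passes from $j$ to $k$ along an arc $j\to k$.
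If $F$ involves both players, choose $c\in\st(F)$ with $o(c)=o(k)$.
This is where we use that there are only two players.
The third statement of Lemma~\ref{lem:persistence}, applied to $F_j$, gives $c\in B_k$.
Otherwise, choose $c\in\st(F)\setminus\Reach(i)$.
Then $c\notin K_k$, and the first statement gives $c\in B_k$.
In both cases, the second statement provides $F_k$.

For $j=\rho(i)$, the claim gives $\st(F)\subseteq B_{\rho(i)}\subseteq[\rho(i)-1]$.
Every irreducible factor of $R_i$ is therefore of exactly one of the following types:
\begin{itemize}
\item[(a)] it involves only states of $[\rho(i)-1]$;
\item[(b)] it involves only states of $\Reach(i)\cap\past(i)$;
\item[(c)] it involves only states of $\Reach(i)$ that belong to the opponent of $o(i)$.
\end{itemize}
Let $f_i$ be the product of the factors of type (b), let $Z_i$ be the product of those of types (a) and (b), and let $C_i=\nabla_iU/Z_i$.
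The vector $C_i$ is the product of $G_i$ and of the factors of type (c).
It involves only states of $\Reach(i)$ and, by Lemma~\ref{lem:own}, none of $\past(i)$.
With~\eqref{eq:monotone}, this proves (i) and (iii), and shows that $f_i$ involves only states of $O$.

By Lemma~\ref{lem:own}, the polynomials $P_i$ and $R_i$ have the same irreducible factors involving a state of $\past(i)$.
Hence $f_i$ divides $P_i$, and the quotient $e_i=P_i/f_i$ is positive.
Any irreducible factor of $e_i$ that involves a state of $\past(i)$ is of type (a).
So $e_i$ involves no state of $O$, which proves (ii).
\end{proof}

\section{Proofs of Section~\ref{sub:def}}
\label{app:soluble}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Fix a player $p$ and a profile $\sigma$, and regard all the quantities as functions of the policy $x$ of $p$.
We show that $\mathcal S_p(\sigma)$ is convex if and only if \eqref{eq:soluble} holds at the states of $p$ for the deviations of $p$ from $\sigma$.
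A state with $P_i\equiv0$ satisfies~\eqref{eq:soluble} trivially and, by~\eqref{eq:coupling}, has no effect on the moments.
Let $I$ be the set of the other states of $p$, and let $\mu_{ia}=P_i(x)x_i(a)$ for $i\in I$ and $a\in A_i$.

Suppose that \eqref{eq:soluble} holds, and let $x^\circ$ be the uniform policy.
Let $g$ be $U$, or $P_j$ with $j\in I$.
Switching from $x^\circ$ to $x$ one state at a time gives
\[
g(x)=g(x^\circ)+\sum_{i\in I}\frac{P_i(x)}{P_i(x^\circ)}\big\langle\nabla_ig(x^\circ),x_i-x^\circ_i\big\rangle,
\]
which is an affine function of $\mu$.
In particular $P_j=\ell_j(\mu)$, where $\ell_j$ is affine and uses only the $\mu_{ia}$ with $i<j$.
Every achievable $\mu$ thus satisfies $\mu\ge0$ and $\sum_a\mu_{ja}=\ell_j(\mu)$ for all $j\in I$.
Conversely, by induction on $j$, any solution of this system is achieved by taking $x_j$ proportional to $(\mu_{ja})_a$, or arbitrary if this vector is zero.
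Hence $\mathcal S_p(\sigma)$ is the affine image of a polytope.

Suppose now that $\mathcal S_p(\sigma)$ is convex, and let $d=\sum_{i\in I}(|A_i|-1)$.
This convex set is a Lipschitz image of a $d$-dimensional polytope, so its affine hull has dimension at most $d$.
The linear span $\mathcal L$ of the functions $1$, $U$ and $\mu_{ia}$ therefore has dimension at most $d+1$.
Consider the $d+1$ functions $1$ and $\mu_{ia}$, where $x_i(a)$ runs over the variables of $i$.
In a linear combination of them, let $i$ be the last state with a nonzero coefficient.
The derivative in the corresponding variable is a nonzero multiple of $P_i$, so the combination involves $i$.
These functions are thus independent, and form a basis of $\mathcal L$.
The same observation shows that $P_j=\sum_a\mu_{ja}$ is a combination of $1$ and of basis functions $\mu_{ia}$ with $i<j$.

Identity~\eqref{eq:soluble} is linear in $g$ and holds for $g=1$.
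We prove it for $g=\mu_{ja}$ and all $i\in I$ by induction on $j$.
The gradient $\nabla_i\mu_{ja}$ is zero if $i>j$, and is $P_i$ times a constant vector if $i=j$.
If $i<j$, it equals $x_j(a)\nabla_iP_j$, and $P_j$ satisfies~\eqref{eq:soluble} by the induction hypothesis.
So \eqref{eq:soluble} holds on all of $\mathcal L$, which contains $U$ and the $P_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diagram}]
Let $v$ be a decision vertex, and let $D$ be the set of the decision vertices of the same player that precede $v$ in the topological order.
We first recall, following \citet{PCLOS}, why no $u\in D$ is s-reachable from $v$.
An active trail from $\vartheta_u$ to $\dsc(v)$ given $\fa(v)$ would give a directed path, possibly of length zero, from $u$ to $\fa(v)\cup\dsc(v)$.
The vertices $u$ and $v$ would then have a common descendant.
A directed path from $v$ to this descendant avoids $\fa(u)$, because $u\notin\dsc(v)$.
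So $v$ would be s-reachable from $u$, which creates a cycle.

The vertices $\vartheta_u$ with $u\in D\cup\{v\}$ are therefore d-separated from $\dsc(v)$ given $\fa(v)$.
They are also d-separated from $\fa(w)\setminus\fa(v)$ for each $w\in\dsc(v)$, since an active trail to a parent of $w$ outside $\fa(v)$ yields an active trail to $w$.
By the soundness of d-separation \citep[Chapter~3]{KF09}, for profiles with full support, the distribution of $X_{\fa(w)}$ given $X_{\fa(v)}$ does not depend on the policy at $D\cup\{v\}$.

Let $i=(v,x)$ be a state.
We may assume that $P_i\not\equiv0$.
The payoff $U$ and each $P_j$ are sums of terms $g=\mathbb E[\phi]$, where $\phi$ is a function of $X_w$ for a utility vertex $w$, or of $X_{\pa(w)}$ for a decision vertex $w$.
If $w\notin\dsc(v)$, then $\nabla_ig=0$.
Otherwise, for a profile $\delta$ with full support and two actions $a$ and $a'$,
\[
g(\delta[i\to a])-g(\delta[i\to a'])
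=P_i(\delta)\Big(\mathbb E_\delta\big[\phi\mid X_{\fa(v)}=(x,a)\big]-\mathbb E_\delta\big[\phi\mid X_{\fa(v)}=(x,a')\big]\Big).
\]
The last factor does not depend on the policy at the states of $\past(i)$.
This gives~\eqref{eq:soluble} for profiles with full support, and for all profiles by continuity.
\end{proof}

\end{document}
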